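\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathtt{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}

\title{Convergent Deep Operator Splitting for Nonconvex Optimization\\ Beyond the Kurdyka--{\L}ojasiewicz Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
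Learnable Bregman Splitting (LBS) inserts a trained network into a block splitting scheme for nonconvex optimization. As for most nonconvex descent methods, convergence of its iterates is derived from the Kurdyka--{\L}ojasiewicz (KL) inequality. We show that this inequality may fail on finitely many parts of the subdifferential graph, provided that each part has a convex model. If this weaker condition holds at one accumulation point, the iterates have finite length and converge to a critical point, whatever the network. The result covers every finite minimum of closed convex functions, although the iterates may switch between the pieces forever. It also extends the abstract convergence theorem of Attouch, Bolte and Svaiter. The main tool is a geometric inequality: the Hausdorff variation of the convex hull of a bounded path is sublinear in the length of the path. Finally, we determine exactly which piecewise smooth separable penalties give convergence for every smooth convex loss. They are the piecewise convex ones. Thus $\ell_0$ and capped $\ell_1$ qualify, while $\ell_p$ $(0<p<1)$, SCAD and MCP do not.
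\end{abstract}

\section{Introduction}

This paper studies the block-structured problem
\begin{equation}\label{eq:model}
\min_{x\in\R^D}\ \Psi(x):=f(x)+\sum_{n=1}^N g_n(x_n),\qquad x=(x_1,\dots,x_N),
\end{equation}
with a smooth loss $f$ and lower semicontinuous (lsc), extended-valued regularizers $g_n$. Any of these functions may be nonconvex. Liu et al.~\cite{lbs} proposed Learnable Bregman Splitting (LBS) for Eq.~\eqref{eq:model}. In LBS a network proposes each update, and a proximal gradient step replaces the proposals that fail a test. Their main theorem asserts that the iterates converge to a critical point when $\Psi$ is a coercive Kurdyka--{\L}ojasiewicz (KL) function.

The KL property is a hypothesis on the sum $\Psi$, and a well-behaved regularizer does not secure it. For instance, it can fail for a smooth convex loss with an $\ell_0$ penalty. We ask how much of this hypothesis a nonconvex problem needs.

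\subsection{Related Works}

The standard route to convergence is the theorem of Attouch, Bolte and Svaiter~\cite{abs}: sufficient decrease, a relative error bound, a continuity condition and the KL inequality at an accumulation point imply finite length. Block methods fit this pattern~\cite{palm}, and so do block methods with learned components~\cite{lbs,huang,porta}. Later work relaxed the smoothness of $f$~\cite{jkm} and allowed Bregman kernels that are singular at the boundary~\cite{cfs}. On nonconvex problems, all of these results obtain convergence of the iterates from a KL-type inequality or from definability of the objective.

Smooth convex functions need not be KL~\cite{bdlm,bp}, and a second route was developed for them. Manselli and Pucci~\cite{mp} bounded the length of steepest descent curves by the mean width of their convex hull. This led to the theory of self-contracted curves and their relaxations~\cite{dddl,st,ddd}, which covers the exact proximal gradient method on convex problems~\cite{bd}. For finite minima of convex functions, Dao and Tam~\cite{dt} proved local convergence of exact proximal algorithms by fixed point arguments.

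The second route uses metric properties of exact steps, which Gauss--Seidel sweeps and learned proposals need not have. Nonconvexity adds a separate obstacle. Between two visits to one convex piece, the iterates may travel far on other pieces. The visits to one piece therefore need not form a descent sequence for that piece, and a convergence theorem for convex functions cannot be applied piece by piece.

\subsection{Contributions}

We show that the steps taken on one convex piece can make up only a vanishing fraction of a long bounded path, regardless of what the other steps do. Estimates of this kind can be added over the pieces and combined with the KL argument. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} proves finite length of LBS when the KL inequality holds outside finitely many \emph{convex sheets}. This is strictly weaker than the KL hypothesis of~\cite{lbs,abs}, and the proof applies to the abstract descent sequences of~\cite{abs}.
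\item For piecewise convex objectives, Corollary~\ref{cor:rate} gives an $o(1/t)$ rate for the values. It also gives a length bound that involves neither a desingularizing function nor the network.
\item Theorem~\ref{thm:iff} characterizes the piecewise smooth separable penalties for which LBS converges with every smooth convex loss. For all other such penalties, even the plain proximal gradient method fails for some strongly convex loss.
\end{itemize}

\section{Learnable Bregman Splitting Method}

This section recalls the method of~\cite{lbs}. We write $\partial$ for the limiting subdifferential and $\prox_{\rho g}(z)=\arg\min_u\{g(u)+\frac1{2\rho}\|u-z\|^2\}$.

\subsection{Splitting with Learnable Architecture}

Let $h(x)=\sum_nh_n(x_n)$ be the Bregman kernel and $\mathcal T_d$ the network. Iteration $t\ge1$ begins with a gradient step on the Bregman-penalized loss, taken at the network output:
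\begin{equation}\label{eq:z}
z^t=y-\rho\Big(\nabla f(y)+\tfrac1{\lambda^t}\big(\nabla h(y)-\nabla h(x^{t-1})\big)\Big),\qquad y=\mathcal T_d(x^{t-1}).
\end{equation}
We display the step size $\rho$, which is left implicit in the gradient step of~\cite{lbs}. The blocks are then visited in order. Block $n$ works with
\[
f_n^t(\cdot)=f(x_1^t,\dots,x_{n-1}^t,\ \cdot\ ,x_{n+1}^{t-1},\dots,x_N^{t-1}),\qquad \psi_n^t=f_n^t+g_n .
\]

\subsection{The Complete Algorithm}

Fix $a,c>0$. Proposals are screened as follows, and Alg.~\ref{alg} states the whole method.

\begin{condition}\label{cond}
(Acceptance). A proposal $u_n$ is accepted if a chosen subgradient $d_n\in\partial g_n(u_n)$ satisfies
\begin{equation}\label{eq:roc}
\Big\|d_n+\nabla f_n^t(u_n)+\tfrac1{\lambda^t}\big(\nabla h_n(u_n)-\nabla h_n(x_n^{t-1})\big)\Big\|\le c\|u_n-x_n^{t-1}\|,
\end{equation}
and if
\begin{equation}\label{eq:dec}
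\psi_n^t(u_n)\le\psi_n^t(x_n^{t-1})-a\|u_n-x_n^{t-1}\|^2 .
\end{equation}
\end{condition}

\begin{algorithm}[h]
\caption{Learnable Bregman Splitting}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\Psi$, $\mathcal T_d$, $h$, $\rho$, $a$, $c$, $\{\lambda^t\}$, $\{\gamma^t\}\subset(0,1]$.
\FOR{$t=1,2,\dots$}
\STATE Compute $z^t$ by Eq.~\eqref{eq:z}.
\FOR{$n=1,\dots,N$}
\STATE Choose $u_n\in\prox_{\rho g_n}(z_n^t)$.
\STATE If $u_n$ is accepted, set $v_n^t=u_n$. Otherwise choose $v_n^t\in\prox_{\rho g_n}\big(x_n^{t-1}-\rho\nabla f_n^t(x_n^{t-1})\big)$.
\STATE Let $x_n^t$ minimize $\psi_n^t$ over the two points $v_n^t$ and $(1-\gamma^t)x_n^{t-1}+\gamma^tv_n^t$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:test}
Eq.~\eqref{eq:roc} is the Relaxed Optimality Condition of~\cite{lbs}. That paper does not test Eq.~\eqref{eq:dec}, but states it as a consequence in its Proposition~1. For $\mu$-strongly convex $h_n$, the implication holds in two cases:
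\begin{itemize}
\item $\psi_n^t$ is convex and $\mu/\lambda^t\ge a+c$, by the subgradient inequality;
\item $d_n=(z_n^t-u_n)/\rho$, $\nabla f$ is $L$-Lipschitz and $\mu/\lambda^t\ge a+c+\frac1{2\rho}+\frac L2$, by the definition of $\prox$ and the descent lemma.
\end{itemize}
In these cases Alg.~\ref{alg} is the original method. In general the test cannot be omitted. Take $D=1$, $g_1=0$, $h(x)=x^2/2$, $\lambda^t=\gamma^t=1$, $\mathcal T_d(x)=-x$, $x^0=1$, and the coercive semi-algebraic loss $f(x)=-x^2+2\max\{|x|-1,0\}^2$. The left side of Eq.~\eqref{eq:roc} vanishes at every iteration, so without Eq.~\eqref{eq:dec} one gets $x^t=(-1)^t$.
\end{remark}

\section{Convergence Analysis}

The following assumption is in force throughout. It does not require coercivity.

\begin{assumption}\label{ass}
1) $\nabla f$ is $L$-Lipschitz, each $g_n$ is proper and lsc with nonempty $\prox_{\rho g_n}$, and $\inf\Psi>-\infty$.
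2) Each $h_n$ is convex with $L_h$-Lipschitz gradient, $\lambda^t\ge\underline\lambda>0$, $0<\rho<1/L$ and $0<a\le\frac1{2\rho}-\frac L2$.
3) $\mathcal T_d$ maps bounded sets to bounded sets.
\end{assumption}

A \emph{desingularizing function} is a continuous concave $\phi:[0,\eta)\to[0,\infty)$ with $\phi(0)=0$ that is $C^1$ on $(0,\eta)$ with $\phi'>0$. We call a function \emph{piecewise convex} if it is the minimum of finitely many proper lsc convex functions, which may take the value $+\infty$. These are the min-convex functions of~\cite{dt}.

\begin{defn}\label{def:sheet}
(Convex sheet). A set $\mathcal G\subset\gph\partial\Psi$ is a convex sheet if there are $M\ge1$ and a $1$-Lipschitz map $H:\{x:(x,w)\in\mathcal G\text{ for some }w\}\to\R^m$ with the following property. For each $(x,w)\in\mathcal G$ there is $\zeta\in\R^m$ such that $\|\zeta\|\le M\|w\|$ and
\begin{equation}\label{eq:sheet}
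\Psi(x)-\Psi(x')\le\ip{\zeta}{H(x)-H(x')}+M(\|w\|^2+\|w'\|^2)\qquad\text{for all }(x',w')\in\mathcal G .
\end{equation}
\end{defn}

\begin{defn}\label{def:klc}
(KL outside convex sheets). $\Psi$ is KLC at $x^*\in\dom\Psi$ if there are $\eta>0$, a desingularizing function $\phi$ on $[0,\eta)$ and finitely many convex sheets with the following property. Every $(x,w)\in\gph\partial\Psi$ with $\|x-x^*\|<\eta$ and $0<\Psi(x)-\Psi(x^*)<\eta$ lies in one of the sheets or satisfies
\begin{equation}\label{eq:kl}
\phi'\big(\Psi(x)-\Psi(x^*)\big)\,\|w\|\ge1 .
\end{equation}
\end{defn}

With no sheets, this is the KL property. No compatibility between different sheets is required, and $H$ need not be smooth or injective.

The analysis proceeds as follows. Proposition~\ref{prop:ex} provides KLC functions. Propositions~\ref{prop:descent} and~\ref{prop:sub} collect all that we use about the algorithm. Proposition~\ref{prop:hull} is the geometric inequality, and Proposition~\ref{prop:sheet} converts it into a bound on the steps taken in one sheet. Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} follow. Complete proofs are in the Appendix.

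\begin{prop}\label{prop:ex}
(KLC functions).
\begin{itemize}
\item[(a)] If $\Psi$ is piecewise convex with $q$ pieces, then $\gph\partial\Psi$ is a union of $q$ convex sheets with $H(x)=x$ and $M=1$.
\item[(b)] A finite minimum of proper lsc functions, each KLC on its domain, is KLC on its domain.
\item[(c)] Suppose that $\Psi=\Phi\circ H_1+Q\circ H_2$ near $x^*\in\dom\Psi$. Here $\Phi$ is piecewise convex, $Q$ is a quadratic form of any signature, and $(H_1,H_2)$ is a $C^1$ map with surjective derivative at $x^*$. Then $\Psi$ is KLC at $x^*$.
\end{itemize}
\end{prop}

\begin{remark}
KLC is strictly weaker than KL. Take the smooth convex non-KL function on the plane from~\cite{bdlm}, translate its compact set of minimizers away from the axes, and add $\|x\|_0$. The sum is nonconvex and piecewise convex, and it is not KL. Part (b) allows semi-algebraic pieces to be mixed with arbitrary convex ones. Part (c) includes degenerate saddle points, and convex losses of smooth models with surjective Jacobian.
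\end{remark}

From now on, write
\[
p_t=\Psi(x^t),\qquad p_*=\lim_{t\to\infty}p_t,\qquad \sigma_t=\sqrt{p_{t-1}-p_t},\qquad v^t=(v^t_1,\dots,v^t_N).
\]

\begin{prop}\label{prop:descent}
(Descent and relative error). The sequence $\{p_t\}$ is nonincreasing, so $\sum_t\sigma_t^2<\infty$. There are $b\ge1$, depending only on $N,L,L_h,\underline\lambda,\rho,a,c$, and $w^t\in\partial\Psi(v^t)$ such that
\begin{equation}\label{eq:basic}
\max\big\{\|x^t-x^{t-1}\|,\ \|v^t-x^{t-1}\|,\ \|v^t-x^t\|,\ \|w^t\|\big\}\le b\sigma_t,\qquad |\Psi(v^t)-p_t|\le b\sigma_t^2 .
\end{equation}
\end{prop}

\begin{prop}\label{prop:sub}
(Subsequence convergence). Every accumulation point $x^*$ of $\{x^t\}$ satisfies $\Psi(x^*)=p_*$ and $0\in\partial\Psi(x^*)$.
\end{prop}

\begin{prop}\label{prop:hull}
(Sublinear hull variation). For every $m\ge1$ and $\varepsilon\in(0,1]$ there is $C(m,\varepsilon)$ such that every finite sequence $y_1,\dots,y_k\in\R^m$ satisfies
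\[
\sum_{j<k}\dist\big(y_j,\conv\{y_{j+1},\dots,y_k\}\big)\le\varepsilon\sum_{j<k}\|y_{j+1}-y_j\|+C(m,\varepsilon)\diam\{y_1,\dots,y_k\}.
\]
\end{prop}

For a finite set $T$ of iteration indices, let $\ell(T)$ be the length of the polygonal line through the points $v^t$, $t\in T$, in increasing order of $t$. Let $R(T)$ be the diameter of these points.

\begin{prop}\label{prop:sheet}
(Steps in one sheet). Let $\mathcal G$ be a convex sheet with constants $M$ and $m$. If $(v^t,w^t)\in\mathcal G$ for all $t\in T$, then for every $\varepsilon\in(0,1]$,
\[
\sum_{t\in T}\sigma_t\le10Mb\Big(\varepsilon\,\ell(T)+C(m,\varepsilon)R(T)+\sqrt{p_0-p_*}\Big).
\]
\end{prop}

\begin{remark}
Proposition~\ref{prop:hull} assumes nothing about the sequence, so the indices in Proposition~\ref{prop:sheet} need not be consecutive. This matters because LBS need not settle on one piece. Let $f=h=\frac12\|\cdot\|^2$ on $\R^2$, let $N=1$, and let $g_1$ be the indicator of the union of the two axes. Take $\lambda^t=\gamma^t=1$, $\rho=a=\frac14$ and $\mathcal T_d(x)=2\tau\Pi x-x/2$, where $\Pi$ swaps the coordinates and $0<\tau\le\frac12\min\{c,1\}$. Starting from $(1,0)$, every proposal $\tau\Pi x^{t-1}$ is accepted with $d_1=x^{t-1}$. The active piece changes at every iteration.
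\end{remark}

\begin{thm}\label{thm:main}
(Critical point and finite length). Let Assumption~\ref{ass} hold, and let $x^*$ be an accumulation point of a sequence generated by Alg.~\ref{alg}. Such a point exists if $\Psi$ is coercive. If $\Psi$ is KLC at $x^*$, then
\[
\sum_{t\ge1}\|x^t-x^{t-1}\|<\infty,\qquad\sum_{t\ge1}\dist\big(0,\partial\Psi(v^t)\big)<\infty,
\]
and the whole sequence converges to the critical point $x^*$.
\end{thm}

\begin{remark}
The proof uses the algorithm only through Eq.~\eqref{eq:basic} and the conclusion of Proposition~\ref{prop:sub} at $x^*$. Both hold, with $v^t=x^t$, for every sequence in the framework of~\cite{abs}. That framework requires $p_{t-1}-p_t\ge a\|x^t-x^{t-1}\|^2$, subgradients $w^t\in\partial\Psi(x^t)$ with $\|w^t\|\le b'\|x^t-x^{t-1}\|$, and a subsequence along which $(x^t,p_t)\to(x^*,\Psi(x^*))$. Hence KL can be replaced by KLC in \cite[Theorem~2.9]{abs}, for every proper lsc function.
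\end{remark}

For piecewise convex objectives the argument is quantitative.

\begin{cor}\label{cor:rate}
Let $\Psi$ be piecewise convex with $q$ pieces, and let $\{x^t\}$ have diameter $R<\infty$. Then $\{x^t\}$ converges to a critical point $x^*$, $\Psi(x^t)-\Psi(x^*)=o(1/t)$, and
\[
\sum_{t\ge1}\|x^t-x^{t-1}\|\le C\Big(R+\sqrt{\Psi(x^0)-\inf\Psi}\Big),
\]
where $C$ depends only on $D$, $q$ and $b$.
\end{cor}

\section{Applications}

In many restoration and learning models, the loss is convex and the nonconvexity comes from the regularizer. We now ask which regularizers make LBS converge for every smooth convex loss.

\subsection{$\ell_p$-Sparse Coding and Nonconvex TV}

Two directions of negative curvature are enough to destroy convergence.

\begin{prop}\label{prop:counter}
(Failure under negative curvature). Let $g:\R^D\to\R\cup\{+\infty\}$ be lsc and bounded below. Suppose that $g$ is $C^3$ near a point where its Hessian has at least two negative eigenvalues. Then there is $L>0$ such that the following holds for every sufficiently small $\rho>0$. There are a strongly convex $f$ with $L$-Lipschitz gradient and a point $x^0$ for which the sequence
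\[
x^t=\prox_{\rho g}\big(x^{t-1}-\rho\nabla f(x^{t-1})\big)
\]
is uniquely defined and bounded, and its accumulation points form a circle.
\end{prop}

This sequence is a run of Alg.~\ref{alg} with $N=1$, $\gamma^t=1$ and $\mathcal T_d$ the identity, since both branches then return the same point. The proposition applies to the $\ell_p$ and $\mathtt{TV}_p$ regularizers used in~\cite{lbs}. The particular models of that paper have quadratic losses and are semi-algebraic, so Theorem~\ref{thm:main} covers them. Their convergence, however, does not carry over to general convex losses.

\subsection{Piecewise Convex Regularizers}

A proper finite sum of piecewise convex functions is piecewise convex, as one sees by distributing the sum over the minima. Corollary~\ref{cor:rate} therefore applies whenever $f$ is convex and every $g_n$ is piecewise convex. Examples are $\ell_0$ and group $\ell_0$ penalties, cardinality constraints, finite unions of closed convex sets, and continuous piecewise affine regularizers such as ReLU networks. For separable penalties, this sufficient condition is also necessary.

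\begin{thm}\label{thm:iff}
(Exact criterion). Let $\vartheta:\R\to\R\cup\{+\infty\}$ be proper, lsc and bounded below. Suppose that removing finitely many points from $\R$ leaves open intervals on each of which $\vartheta$ is $C^3$ or identically $+\infty$.\footnote{Every semi-algebraic function, and more generally every function definable in an o-minimal structure, has such a decomposition.} The following are equivalent.
\begin{itemize}
\item[(i)] $\vartheta$ is piecewise convex.
\item[(ii)] For every $D$, every grouping of the coordinates $x_{(1)},\dots,x_{(D)}$ into blocks and every convex $f$, each bounded run of Alg.~\ref{alg} on $\Psi(x)=f(x)+\sum_{i}\vartheta(x_{(i)})$ under Assumption~\ref{ass} converges.
\item[(iii)] $\vartheta''\ge0$ on each of the intervals on which $\vartheta$ is finite.
\end{itemize}
\end{thm}

The criterion holds for $\ell_0$, capped $\ell_1$, the truncated quadratic and indicators of finite sets. It fails for $\ell_p$ with $0<p<1$, SCAD, MCP and $\log(1+|\cdot|)$.

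\section{Conclusions}

LBS has finite length as soon as the KL inequality holds outside finitely many convex sheets, and so does every descent sequence in the framework of~\cite{abs}. For convex losses with piecewise smooth separable penalties, piecewise convexity of the penalty is exactly what allows the KL hypothesis to be dropped. The analysis is finite-dimensional and assumes smooth kernels. Its constants grow very rapidly with the dimension, and outside the KL class it gives no rate for $\|x^t-x^*\|$.

\appendix
\section{Proofs}

We use three standard rules for the limiting subdifferential of proper lsc functions \cite[8.8, 10.5, 10.7]{rw}. Adding a $C^1$ function adds its gradient. The subdifferential of a block-separable sum is the product of the subdifferentials. If $H$ is $C^1$ and $H'(x)$ is surjective, then $\partial(\Phi\circ H)(x)=H'(x)^\top\partial\Phi(H(x))$.

\subsection{Proof of Proposition~\ref{prop:ex}}

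Let $\Psi=\min_j\Psi_j$ with finitely many proper lsc $\Psi_j$. We first show that
\begin{equation}\label{eq:min}
w\in\partial\Psi(x)\quad\Longrightarrow\quad\Psi_j(x)=\Psi(x)\ \text{ and }\ w\in\partial\Psi_j(x)\ \text{ for some }j .
\end{equation}
Take $x^k\to x$ with $\Psi(x^k)\to\Psi(x)$, and Fr\'echet subgradients $w^k\to w$ of $\Psi$ at $x^k$. Along a subsequence, $\Psi(x^k)=\Psi_j(x^k)$ for a fixed $j$. Since $\Psi_j\ge\Psi$, each $w^k$ is a Fr\'echet subgradient of $\Psi_j$ at $x^k$. Lower semicontinuity gives $\Psi_j(x)\le\lim\Psi_j(x^k)=\Psi(x)\le\Psi_j(x)$. This proves Eq.~\eqref{eq:min}.

(a) If $\Psi_j$ is convex, the pairs of $\gph\partial\Psi$ that satisfy the conclusion of Eq.~\eqref{eq:min} for this $j$ form a convex sheet with $\zeta=w$.

(b) Suppose that $\Psi_j(x^*)>\Psi(x^*)$. For small $\eta$, lower semicontinuity gives $\Psi_j(x)>\Psi(x^*)+\eta$ whenever $\|x-x^*\|<\eta$, so this $j$ is irrelevant to Definition~\ref{def:klc}. For each remaining $j$, intersect the sheets of $\Psi_j$ with $\{(x,w)\in\gph\partial\Psi:\Psi(x)=\Psi_j(x)\}$. Take the smallest $\eta$, add the desingularizing functions, and apply Eq.~\eqref{eq:min}.

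(c) On a small ball around $x^*$, the map $(H_1,H_2)$ is Lipschitz and the transpose of its derivative is uniformly injective. There, each $w\in\partial\Psi(x)$ is the image under this transpose of a vector $(\zeta,\nabla Q(H_2(x)))$ with $\zeta\in\partial\Phi(H_1(x))$. Both components have norm $O(\|w\|)$. Diagonalizing $Q$ shows that $|Q|\le C\|\nabla Q\|^2$, so $|Q(H_2(x))|=O(\|w\|^2)$. By Eq.~\eqref{eq:min}, $\zeta$ is a subgradient of a piece of $\Phi$ that is active at $H_1(x)$. The pairs belonging to one piece satisfy Eq.~\eqref{eq:sheet} with $H=H_1$. Rescaling $H_1$ and $\zeta$ makes $H$ $1$-Lipschitz. \qed

\subsection{Proof of Proposition~\ref{prop:descent}}

If the proposal is rejected, the definition of $\prox$ and the descent lemma show that $v_n^t$ satisfies Eq.~\eqref{eq:dec} with the constant $\frac1{2\rho}-\frac L2\ge a$. So in both branches
\[
\psi_n^t(x_n^t)\le\psi_n^t(v_n^t)\le\psi_n^t(x_n^{t-1})-a\|v_n^t-x_n^{t-1}\|^2 .
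\]
The differences $\psi_n^t(x_n^{t-1})-\psi_n^t(x_n^t)$ add up to $p_{t-1}-p_t$. Hence $p_t\le p_{t-1}$ and, with $s=\|v^t-x^{t-1}\|$,
\begin{equation}\label{eq:tele}
as^2\le\sigma_t^2,\qquad 0\le\sum_n\big[\psi_n^t(v_n^t)-\psi_n^t(x_n^t)\big]\le\sigma_t^2 .
\end{equation}
The product of segments $B=\prod_n[x_n^{t-1},v_n^t]$ has diameter $s$ and contains $x^{t-1}$, $x^t$ and $v^t$. This gives the three distance bounds.

For each $n$ there are $d_n\in\partial g_n(v_n^t)$ and $y\in B$ with
\[
\|d_n+\nabla_nf(y)\|\le\max\{c+L_h/\underline\lambda,\ 1/\rho\}\,s .
\]
This follows from Eq.~\eqref{eq:roc} for an accepted proposal, and from the optimality condition of the proximal step otherwise. Moreover $\|\nabla_nf(v^t)-\nabla_nf(y)\|\le Ls$. Thus $w^t=\nabla f(v^t)+(d_1,\dots,d_N)\in\partial\Psi(v^t)$ has the required bound.

Finally,
\[
\Psi(v^t)-p_t=\sum_n\big[\psi_n^t(v_n^t)-\psi_n^t(x_n^t)\big]+\Big\{f(v^t)-f(x^t)-\sum_n\big[f_n^t(v_n^t)-f_n^t(x_n^t)\big]\Big\}.
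\]
The braces contain $2N+2$ values of $f$ at points of $B$, and they vanish when $f$ is affine. Subtracting from $f$ its linearization at $x^t$ bounds their absolute value by $(N+1)Ls^2$. Eq.~\eqref{eq:tele} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}

Consider a subsequence along which $x^{t-1}\to x^*$. Since $\sigma_t\to0$, along it $v^t\to x^*$, $w^t\to0$ and $\Psi(v^t)\to p_*$. In both branches $v_n^t\in\prox_{\rho g_n}(\hat z_n^t)$ for points $\hat z_n^t$ that are bounded along the subsequence. Therefore
\[
g_n(v_n^t)\le g_n(x_n^*)+\tfrac1{2\rho}\big(\|x_n^*-\hat z_n^t\|^2-\|v_n^t-\hat z_n^t\|^2\big)=g_n(x_n^*)+o(1).
\]
Together with lower semicontinuity, this gives $\Psi(v^t)\to\Psi(x^*)$. Hence $\Psi(x^*)=p_*$, and closedness of the limiting subdifferential gives $0\in\partial\Psi(x^*)$. \qed

\subsection{Proof of Proposition~\ref{prop:hull}}

Measuring progress by an integral of the support function is the idea of Manselli and Pucci~\cite{mp}. It is effective when many supporting directions are available. When they lie in a thin slab, we lower the dimension instead. A stopping time of Calder\'on--Zygmund type selects the scale at which to decide. The induction requires a more general statement.

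\paragraph{Step 1: the general statement.}
A \emph{system} in $\R^m$, $m\ge0$, consists of
\begin{itemize}
\item a $1$-Lipschitz curve $y:[0,\ell]\to\R^m$ with $y(0)=0$, and a number $\beta\ge0$;
\item a convex subset $P$ of the closed unit ball with $0\in P$, and a convex $\kappa:P\to[0,\infty)$ with $\kappa(0)=0$.
\end{itemize}
For $\xi\in P$ and $s\in[0,\ell]$, put
\[
A_s(\xi)=\ip{\xi}{y(s)}+\beta s,\qquad F_s(\xi)=\max\Big\{\kappa(\xi),\ \max_{0\le r\le s}A_r(\xi)\Big\},\qquad U_s=F_s-A_s .
\]
The function $U_s$ is convex and nonnegative, $U_s(0)=0$, and $U_0=\kappa$. For $I=[s,s']$,
\begin{equation}\label{eq:inc}
F_{s'}(\xi)-F_s(\xi)=\Big(\max_{r\in I}\big[A_r(\xi)-A_s(\xi)\big]-U_s(\xi)\Big)_+ .
\end{equation}
Let $\omega(I)$ be the supremum of this quantity over $\xi\in P$. Let $V(I)$ be the supremum of $\sum_J\omega(J)$ over finite partitions of $I$ into intervals $J$. The function $\omega$ is monotone and subadditive, and
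\[
\beta|I|\le\omega(I)\le V(I)\le(1+\beta)|I| .
\]
We claim that every system satisfies
\begin{equation}\label{eq:claim}
V([0,\ell])\le\varepsilon\ell+C(m,\varepsilon)\,\omega([0,\ell]),
\end{equation}
where $C(0,\varepsilon)=1$ and, for $m\ge1$,
\[
C(m,\varepsilon)=4\cdot16^m\,m!\,\tau^{-2m-1},\qquad\tau=\frac{\varepsilon}{8\,C(m-1,\varepsilon/2)}\le\frac18 .
\]

The claim implies the proposition. Translate $y_k$ to $0$, and let $y$ traverse the polygonal line $y_k,y_{k-1},\dots,y_1$ at unit speed. Let $P$ be the unit ball, $\kappa=0$ and $\beta=0$. Then $F_s$ is the support function of $\conv y([0,s])$. The segment from $y_{j+1}$ to $y_j$ has $\omega=\dist(y_j,\conv\{y_{j+1},\dots,y_k\})$, and $\omega([0,\ell])=\max_j\|y_j-y_k\|$.

\paragraph{Step 2: stopping intervals.}
We prove Eq.~\eqref{eq:claim} by induction on $m$. For $m=0$ we have $V([0,\ell])=\omega([0,\ell])=\beta\ell$. Let $m\ge1$. If $\omega([0,\ell])>\tau\ell$, then
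\[
V([0,\ell])\le\ell+\beta\ell\le(\tau^{-1}+1)\,\omega([0,\ell]),
\]
and we are done. So assume $\ell>0$ and $\omega([0,\ell])\le\tau\ell$. Then $\beta\le\tau$, and $V(I)\le2|I|$ for all $I$.

A \emph{stopping interval} is a maximal dyadic subinterval $I$ of $[0,\ell]$ with $\omega(I)>\tau|I|$. Stopping intervals have disjoint interiors. Comparison with the dyadic parent gives $\omega(I)\le2\tau|I|$. For a stopping interval $I=[s,s']$, define
\[
P_I=\{\xi\in P:U_s(\xi)\le2|I|\}.
\]
This set is convex and contains $0$. By Eq.~\eqref{eq:inc}, $F_r(\xi)$ is constant in $r\in I$ when $\xi\notin P_I$. Call $I$ \emph{thin} if some unit vector $e$ satisfies $|\ip{\xi}{e}|\le\tau$ for all $\xi\in P_I$, and \emph{thick} otherwise.

\paragraph{Step 3: thin intervals.}
Let $\pi$ be the orthogonal projection onto $e^\perp$. Define a system in $e^\perp$, on the time interval $[0,|I|]$, by
\[
\tilde y(r)=\pi\big(y(s+r)-y(s)\big),\quad\tilde\beta=\beta+\tau,\quad\tilde P=\pi P_I,\quad\tilde\kappa(\nu)=\inf\{U_s(\xi):\xi\in P_I,\ \pi\xi=\nu\}.
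\]
The function $\tilde\kappa$ is convex and nonnegative, and $\tilde\kappa(0)=0$. For $\xi\in P_I$, consider
\[
E(r):=\tilde A_r(\pi\xi)-\big[A_{s+r}(\xi)-A_s(\xi)\big]=\tau r-\ip{\xi}{e}\ip{e}{y(s+r)-y(s)} .
\]
This function is nondecreasing, with $E(0)=0$ and $E\le2\tau|I|$. Since $\tilde\kappa(\pi\xi)\le U_s(\xi)$, it follows that
\[
\tilde F_r(\pi\xi)\le F_{s+r}(\xi)-A_s(\xi)+E(r),\qquad\text{that is,}\qquad\tilde U_r(\pi\xi)\le U_{s+r}(\xi).
\]
Also, the increments of $\tilde A_r(\pi\xi)$ dominate those of $A_{s+r}(\xi)$. Eq.~\eqref{eq:inc} now gives $\omega(s+J)\le\tilde\omega(J)$ for every interval $J\subset[0,|I|]$. Hence $V(I)\le\tilde V([0,|I|])$. On the other hand, the definition of $\tilde\kappa$ gives
\[
\tilde\omega([0,|I|])=\sup_{\xi\in P_I}\Big(\max_r\tilde A_r(\pi\xi)-U_s(\xi)\Big)_+\le\omega(I)+2\tau|I|\le4\tau|I| .
\]
By the induction hypothesis,
\begin{equation}\label{eq:thin}
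V(I)\le\tfrac\varepsilon2|I|+4\tau\,C(m-1,\varepsilon/2)\,|I|=\varepsilon|I| .
\end{equation}

\paragraph{Step 4: thick intervals.}
If $I$ is thick, we can choose $m$ points of $P_I$ successively, each at distance more than $\tau$ from the linear span of the earlier ones. Together with $0$ they span a simplex in $P_I$, so $\operatorname{vol}P_I\ge\tau^m/m!$.

Since $\omega(I)>\tau|I|$, there are $r\in I$ and $\xi_0\in P_I$ for which the concave function $\chi=A_r-F_s$ satisfies $\chi(\xi_0)>\tau|I|$. On $P_I$ we have $\chi=(A_r-A_s)-U_s\ge-3|I|$. By concavity, $\chi\ge\tau|I|/2$ on the set $(1-\frac\tau8)\xi_0+\frac\tau8P_I$. Since $F_{s'}-F_s\ge\max\{\chi,0\}$ on $P$,
\[
\int_P(F_{s'}-F_s)\,d\xi\ge\frac{\tau|I|}2\Big(\frac\tau8\Big)^m\frac{\tau^m}{m!}.
\]
Summed over the thick intervals, the left sides total at most $\int_P(F_\ell-F_0)\,d\xi\le2^m\omega([0,\ell])$. Therefore
\begin{equation}\label{eq:thick}
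\sum_{I\text{ thick}}V(I)\le2\sum_{I\text{ thick}}|I|\le C(m,\varepsilon)\,\omega([0,\ell]).
\end{equation}

\paragraph{Step 5: summation.}
Consider the dyadic intervals $J$ of length $2^{-i}\ell$. Those contained in no stopping interval satisfy $\omega(J)\le\tau|J|\le\varepsilon|J|$. Those contained in a stopping interval $I$ contribute at most $V(I)$ in total. By Eqs.~\eqref{eq:thin} and~\eqref{eq:thick}, $\sum_J\omega(J)$ is at most the right side of Eq.~\eqref{eq:claim}.

Each interval of a given finite partition is a union of such intervals $J$ and at most two fragments. Each fragment has $\omega\le2^{1-i}\ell$. Using subadditivity and letting $i\to\infty$ proves Eq.~\eqref{eq:claim}. \qed

\subsection{Proof of Proposition~\ref{prop:sheet}}

Indices with $\sigma_t=0$ can be removed, so assume that $T\ne\emptyset$ and $\sigma_t>0$ on $T$. Put $K=4Mb^2$.

\paragraph{Step 1: selection.}
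We use a greedy selection of Vitali type, run from small to large. Go through $T$ in order of nondecreasing $\sigma_t$, and keep $t$ if
\begin{equation}\label{eq:sep}
|p_t-p_u|\ge K(\sigma_t^2+\sigma_u^2)
\end{equation}
for every $u$ kept earlier. Let $t_1<\dots<t_k$ be the kept indices. Put $Z=\{p_{t_1},\dots,p_{t_k}\}$ and $G_j=p_{t_j}-p_{t_{j+1}}>0$.

Every $t\in T$ satisfies $\dist(p_t,Z)\le2K\sigma_t^2$, because a discarded $t$ violates Eq.~\eqref{eq:sep} for some kept $u$ with $\sigma_u\le\sigma_t$. Thus $\dist(\cdot,Z)\le3K\sigma_t^2$ on the interval $[p_t,p_{t-1}]$, whose length is $\sigma_t^2$. It follows that
\[
\sigma_t\le\sqrt{3K}\int_{p_t}^{p_{t-1}}\dist(p,Z)^{-1/2}\,dp .
\]
These intervals have disjoint interiors and lie in $[p_*,p_0]$. The integral over the $j$th gap of $Z$ equals $2\sqrt{2G_j}$. The two end pieces of $[p_*,p_0]$ together contribute at most $2\sqrt{2(p_0-p_*)}$. Since $2\sqrt6<5$,
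\begin{equation}\label{eq:select}
\sum_{t\in T}\sigma_t\le5\sqrt K\Big(\sum_{j<k}\sqrt{G_j}+\sqrt{p_0-p_*}\Big).
\end{equation}

\paragraph{Step 2: separation.}
Put $y_j=H(v^{t_j})$, and let $\zeta_j$ be the vector attached to $(v^{t_j},w^{t_j})$ by Definition~\ref{def:sheet}. Note that $b+Mb^2\le K/2$. For $i>j$, Eqs.~\eqref{eq:sheet}, \eqref{eq:basic} and~\eqref{eq:sep} give
\[
\ip{\zeta_j}{y_j-y_i}\ge p_{t_j}-p_{t_i}-(b+Mb^2)(\sigma_{t_j}^2+\sigma_{t_i}^2)\ge\tfrac12(p_{t_j}-p_{t_i})\ge\tfrac12G_j .
\]
Moreover $\|\zeta_j\|\le Mb\sigma_{t_j}\le Mb\sqrt{G_j/K}$. Hence
\[
\sqrt{KG_j}\le2Mb\,\dist\big(y_j,\conv\{y_{j+1},\dots,y_k\}\big).
\]
Insert this into Eq.~\eqref{eq:select}, note that $5\sqrt K\le10Mb$, and apply Proposition~\ref{prop:hull}. Since $H$ is $1$-Lipschitz, the sequence $\{y_j\}$ has length at most $\ell(T)$ and diameter at most $R(T)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

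By Proposition~\ref{prop:sub}, $x^*$ is critical and $\Psi(x^*)=p_*$. Put $r_t=p_t-p_*$, and take $\eta$, $\phi$ and the sheets from Definition~\ref{def:klc}. Choose $t_0$ so that $r_{t-1}<\eta$ and $\Psi(v^t)-p_*<\eta$ for all $t\ge t_0$. Call $t$ \emph{local} if $t\ge t_0$ and $\|v^t-x^*\|<\eta$.

\paragraph{Step 1: an estimate for local indices.}
Let $t$ be local with $\sigma_t>0$. If $\sigma_t^2\ge r_{t-1}/(4b)$, then
\begin{equation}\label{eq:big}
\sigma_t\le\frac{2\sqrt b\,\sigma_t^2}{\sqrt{r_{t-1}}}\le4\sqrt b\,\big(\sqrt{r_{t-1}}-\sqrt{r_t}\big).
\end{equation}
Otherwise Eq.~\eqref{eq:basic} gives $\Psi(v^t)-p_*\ge r_{t-1}-(1+b)\sigma_t^2\ge r_{t-1}/2>0$. So $(v^t,w^t)$ lies in a sheet or satisfies Eq.~\eqref{eq:kl}. In the latter case we argue as in~\cite{abs}. Concavity of $\phi$ gives $b\sigma_t\phi'(r_{t-1}/2)\ge1$, and then
\begin{equation}\label{eq:klstep}
\sigma_t\le b\,\phi'(r_{t-1}/2)\,\sigma_t^2\le2b\big(\phi(r_{t-1}/2)-\phi(r_t/2)\big).
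\end{equation}
The right sides of Eqs.~\eqref{eq:big} and~\eqref{eq:klstep} are nonnegative and summable over $t\ge t_0$.

Now let $T$ be any finite set of local indices. Split those of its indices that were assigned to sheets into one set $T_i$ per sheet. Then $\ell(T_i)\le\ell(T)$ and $R(T_i)\le2\eta$. There are finitely many sheets, so Proposition~\ref{prop:sheet} with a small enough $\varepsilon$ yields
\[
\sum_{t\in T}\sigma_t\le\frac{\ell(T)}{28b}+C_1,
\]
with $C_1$ independent of $T$. In particular,
\begin{equation}\label{eq:key}
\ell(T)\le14b\sum_{t\in T}\sigma_t\quad\Longrightarrow\quad\sum_{t\in T}\sigma_t\le2C_1 .
\end{equation}

\paragraph{Step 2: convergence.}
By Eq.~\eqref{eq:basic}, $x^*$ is an accumulation point of $\{v^t\}$, and
\begin{equation}\label{eq:vstep}
\|v^{t+1}-v^t\|\le b(\sigma_t+\sigma_{t+1})\to0 .
\end{equation}
Suppose that $v^t\not\to x^*$. Then for some $\delta\in(0,\eta/3)$ there are infinitely many disjoint intervals of indices beyond $t_0$ on which $\|v^t-x^*\|$ starts at most $\delta$, ends at least $2\delta$, and stays at most $3\delta$. By Eq.~\eqref{eq:vstep}, the sum of $\sigma_t$ over each interval is at least $\delta/(2b)$.

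Let $T$ be the union of $k$ such intervals. Joining consecutive intervals costs at most $6\delta$ each time, so
\[
\ell(T)\le2b\sum_{t\in T}\sigma_t+6\delta k\le14b\sum_{t\in T}\sigma_t .
\]
Eq.~\eqref{eq:key} gives $k\delta/(2b)\le2C_1$ for every $k$, a contradiction. Hence $v^t\to x^*$ and $x^t\to x^*$.

\paragraph{Step 3: finite length.}
All large indices are now local. By Eq.~\eqref{eq:vstep}, any finite interval $T$ of them has $\ell(T)\le2b\sum_{t\in T}\sigma_t$. So Eq.~\eqref{eq:key} gives $\sum_t\sigma_t<\infty$, and both series in the theorem converge by Eq.~\eqref{eq:basic}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Convergence follows from Proposition~\ref{prop:ex}(a) and Theorem~\ref{thm:main}. Put $S_k=\sum_{t\le k}\sigma_t$ and $\Gamma=\sqrt{p_0-p_*}$. The points $v^1,\dots,v^k$ have polygonal length at most $2bS_k$ and diameter at most $R+2b\Gamma$. Applying Proposition~\ref{prop:sheet} to the $q$ sheets gives
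\[
S_k\le10qb\big(2b\varepsilon S_k+C(D,\varepsilon)(R+2b\Gamma)+\Gamma\big).
\]
The choice $\varepsilon=1/(40qb^2)$ and Eq.~\eqref{eq:basic} prove the length bound.

For large $t$, the piece $\Psi_j$ that Eq.~\eqref{eq:min} assigns to $(v^t,w^t)$ satisfies $\Psi_j(x^*)=p_*$. Indeed, $v^t\to x^*$ and $\Psi(v^t)\to p_*$, so lower semicontinuity excludes the other pieces. Convexity of $\Psi_j$ gives $\Psi(v^t)-p_*\le\|w^t\|\|v^t-x^*\|$. Hence $r_t=p_t-p_*$ satisfies $r_t\le\epsilon_t\sigma_t$, where $\epsilon_t=b\|v^t-x^*\|+b\sigma_t\to0$.

If some $r_t$ is zero, so are all later ones. Otherwise $r_{t-1}\ge r_t+r_t^2/\epsilon_t^2$, and therefore
\[
\frac1{r_t}-\frac1{r_{t-1}}\ge\frac1{\epsilon_t^2+r_t}\to\infty .
\]
Summation gives $r_t=o(1/t)$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Spiralling gradient trajectories are classical~\cite{pm,ama}. We use the concavity of $g$ to produce one with a convex loss. The loss comes from the following extension theorem~\cite{alm}. Let $\mathcal S\subset\R^D$, $F:\mathcal S\to\R$ and $G:\mathcal S\to\R^D$ satisfy
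\begin{equation}\label{eq:ext}
F(x')-F(x)-\ip{G(x)}{x'-x}\ge\tfrac1{2L_0}\|G(x')-G(x)\|^2\qquad(x,x'\in\mathcal S).
\end{equation}
Then some convex function on $\R^D$ with $L_0$-Lipschitz gradient has values $F$ and gradients $G$ on $\mathcal S$.

\paragraph{Step 1: local data.}
There are a point $\bar x$, orthonormal vectors $e_1,e_2$, and numbers $r>0$ and $0<\alpha\le\Lambda$ with the following properties. The function $g$ is $C^3$ near the closed ball of radius $3r$ around $\bar x$. On this ball, $\|\nabla^2g\|\le\Lambda$ and $\ip{\nabla^2g\,e}{e}\le-\alpha\|e\|^2$ for $e\in\operatorname{span}\{e_1,e_2\}$. Put $L_0=8\Lambda^2/\alpha$ and $L=L_0+\alpha/4$.

There is $C_2>0$ such that
\[
g(x)-g(u)-\ip{\nabla g(u)}{x-u}\ge-C_2\|x-u\|^2\qquad\text{for all }x\in\R^D,\ \|u-\bar x\|\le2r .
\]
For $\|x-u\|\le r$ this follows from the Hessian bound. For $\|x-u\|>r$ it holds because $g$ is bounded below and $g(u)$, $\nabla g(u)$ are bounded. Fix $\rho<\min\{1/L,1/(2C_2)\}$. Then
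\begin{equation}\label{eq:proxinv}
\prox_{\rho g}\big(u+\rho\nabla g(u)\big)=\{u\}\qquad\text{for }\|u-\bar x\|\le2r .
\end{equation}

\paragraph{Step 2: the spiral.}
For $\theta\ge\pi$, define
\begin{align*}
X(\theta)&=\bar x+r(1+1/\theta)(\cos\theta\,e_1+\sin\theta\,e_2), & Y(\theta)&=X(\theta)/\rho+\nabla g(X(\theta)),\\
W(\theta)&=Y(\theta)-Y(\theta+e^{-\theta}), & S(\theta)&=-\int_\theta^\infty\ip{W(s)}{X'(s)}\,ds .
\end{align*}
The map $X$ is injective. The first two derivatives of $X$ and $Y$ are bounded, so $W$, $W'$ and $S$ are $O(e^{-\theta})$. We claim that if $\theta_0$ is large, then for all $\theta,\theta'\ge\theta_0$ and $\Delta=X(\theta')-X(\theta)$,
\begin{equation}\label{eq:whitney}
\|W(\theta')-W(\theta)\|\le\tfrac\alpha8\|\Delta\|,\qquad\big|S(\theta')-S(\theta)-\ip{W(\theta)}{\Delta}\big|\le\tfrac\alpha8\|\Delta\|^2 .
\end{equation}
Let $\underline\theta=\min\{\theta,\theta'\}$. If $|\theta'-\theta|\le\pi$, then $\|\Delta\|\ge\frac{2r}\pi|\theta'-\theta|$. The first left side is $O(e^{-\underline\theta}|\theta'-\theta|)$, and the second equals
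\[
\Big|\int_\theta^{\theta'}\ip{W(s)-W(\theta)}{X'(s)}\,ds\Big|=O\big(e^{-\underline\theta}|\theta'-\theta|^2\big).
\]
If $|\theta'-\theta|>\pi$, comparison of the radii gives $\|\Delta\|\ge r/\underline\theta^2$, while both left sides are $O(e^{-\underline\theta})$. In each case Eq.~\eqref{eq:whitney} follows for large $\theta_0$.

\paragraph{Step 3: the loss.}
At the points $x=X(\theta)$, $\theta\ge\theta_0$, prescribe
\[
F(x)=S(\theta)-g(x)-\tfrac\alpha8\|x\|^2,\qquad G(x)=W(\theta)-\nabla g(x)-\tfrac\alpha4x .
\]
By Eq.~\eqref{eq:whitney} and the concavity of $g$ along the plane, the left side of Eq.~\eqref{eq:ext} is at least $(\frac\alpha2-\frac\alpha8-\frac\alpha8)\|\Delta\|^2=\frac\alpha4\|\Delta\|^2$. Also $\|G(x')-G(x)\|\le2\Lambda\|\Delta\|$. So Eq.~\eqref{eq:ext} holds. Let $f$ be the convex extension plus $\frac\alpha8\|\cdot\|^2$. Then $f$ is strongly convex, $\nabla f$ is $L$-Lipschitz, and $\nabla f(X(\theta))=W(\theta)-\nabla g(X(\theta))$.

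Put $\theta_t=\theta_{t-1}+e^{-\theta_{t-1}}$ and $x^t=X(\theta_t)$. Then
\[
x^{t-1}-\rho\nabla f(x^{t-1})=\rho\big(Y(\theta_{t-1})-W(\theta_{t-1})\big)=\rho Y(\theta_t)=x^t+\rho\nabla g(x^t).
\]
By Eq.~\eqref{eq:proxinv}, $\{x^t\}$ is the unique proximal gradient sequence from $x^0$. Since $\theta_t\to\infty$ and $\theta_t-\theta_{t-1}\to0$, its accumulation points form a circle of radius $r$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

(i)$\Rightarrow$(ii). The objective is piecewise convex, so Corollary~\ref{cor:rate} applies.

(ii)$\Rightarrow$(iii). Suppose that $\vartheta''(s)<0$ at a point $s$ of one of the intervals. Then $g(x)=\vartheta(x_{(1)})+\vartheta(x_{(2)})$ has a negative definite Hessian at $(s,s)$. Proposition~\ref{prop:counter} gives a bounded run that satisfies Assumption~\ref{ass} and does not converge.

(iii)$\Rightarrow$(i). For each interval $I$ on which $\vartheta$ is finite, take the lsc hull of the function equal to $\vartheta$ on $I$ and to $+\infty$ elsewhere. This hull is proper and convex, and it equals $\vartheta$ on $I$. It majorizes $\vartheta$ because $\vartheta$ is lsc. For each removed point $s\in\dom\vartheta$, take also the function equal to $\vartheta(s)$ at $s$ and to $+\infty$ elsewhere. The minimum of these finitely many functions is $\vartheta$. \qed

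\begin{thebibliography}{99}
\small
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.} 137, 2013.
\bibitem{alm} D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018.
\bibitem{bd} A. B\"ohm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.
\bibitem{bdlm} J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.} 362, 2010.
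\bibitem{bp} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195, 2022.
\bibitem{palm} J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146, 2014.
\bibitem{cfs} H. Chen, J. Fan and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.} 25, 2015.
\bibitem{ddd} A. Daniilidis, R. Deville and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. \emph{J. Optim. Theory Appl.} 182, 2019.
\bibitem{dt} M. N. Dao and M. K. Tam. Union averaged operators with applications to proximal algorithms for min-convex functions. \emph{J. Optim. Theory Appl.} 181, 2019.
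\bibitem{huang} C. Huang, Z. Wu, Y. Cheng, T. Zeng, C.-B. Sch\"onlieb and A. I. Aviles-Rivero. Deep block proximal linearised minimisation algorithm for non-convex inverse problems. arXiv:2406.02458, 2024.
\bibitem{jkm} X. Jia, C. Kanzow and P. Mehlitz. Convergence analysis of the proximal gradient method in the presence of the Kurdyka--{\L}ojasiewicz property without global Lipschitz assumptions. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{lbs} R. Liu, S. Cheng, Y. He, X. Fan and Z. Luo. Toward designing convergent deep operator splitting methods for task-specific nonconvex optimization. \emph{IJCAI}, 2018. arXiv:1804.10798.
\bibitem{mp} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38, 1991.
\bibitem{pm} J. Palis and W. de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem{porta} F. Porta, S. Rebegoldi and A. Sebastiani. Block-coordinate plug-and-play methods with Armijo-like line-search for image restoration. arXiv:2603.01734, 2026.
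\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{st} E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.} 96, 2017.
\end{thebibliography}

\end{document}
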